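# Noisy Minimax Filters: The Cost of Extending Privacy from Polynomial Adversaries to All Adversaries with Data-Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax filter hides a private variable from the classifiers it was trained against, but a stronger classifier may still recover that variable. This paper determines how far noise applied after the filter can close the gap. The filter output is assumed to lie in the unit ball of $\mathbb R^d$ and to defeat polynomial adversaries of degree $k$. The noise may be any $\epsilon$-locally differentially private mechanism chosen independently of the data distribution. It must limit the advantage of every adversary to $\eta$ for every such filter.

The paper proves a lower bound on the noise and constructs a matching mechanism. Together they determine, up to absolute constants and for all $d\ge2$, $k$, $\epsilon$ and $\eta$, how much of a uniformly random unit vector can be reconstructed from the release. For $\epsilon\le1$ and $0\le\eta\le\epsilon$, the least variance of unbiased reconstruction has order $(d/\epsilon^2)(1+L/k^2)$, where $L=\min\{d,1+\log(\epsilon/\eta)\}$. In this range, perfect protection at the usual variance of local privacy requires, and is achieved by, a degree of order $\sqrt d$. Exact optima are found in several cases with $\eta=0$.

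## 1 Introduction

A privacy filter is trained against one family of classifiers, but its published output can be attacked with any classifier. The minimax filter of Hamm (2017) maximizes the risk of the best adversary in a chosen family while keeping the data useful. In that paper's experiments the family is logistic regression. Hamm also introduced the *noisy minimax filter*, whose preprocessing version bounds the filter output and then adds noise. The two stages have separate jobs there: the filter resists inference, and the noise provides local differential privacy.

This paper asks how much the second stage can strengthen the first. A filter that defeats polynomial adversaries of degree $k$ makes the class-conditional moments of its output agree up to order $k$. The classes may still have disjoint supports. Suitable noise can remove the remaining differences, and then no adversary succeeds. The largest advantage that survives the noise will be called the **leakage**.

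An $\epsilon$-private mechanism has leakage at most $\epsilon$ even without a filter. For $\epsilon\le1$, the least variance of such a mechanism is known to have order $d/\epsilon^2$. The paper shows that lowering the leakage to $\eta\le\epsilon$ changes the least variance to

$$
\Theta\left(\frac{d}{\epsilon^2}\left(1+\frac{\min\{d,\ 1+\log(\epsilon/\eta)\}}{k^2}\right)\right). \tag{1}
$$

Two further regimes appear when $\epsilon>1$. The complete answer is given by (5) and Theorems 9 and 11.

Three assumptions define the scope of these results. The filter output lies in the unit ball. The noise mechanism, like Hamm's, is fixed without reference to the data distribution and is judged on the worst distribution. Utility means reconstruction of the whole filter output. The moment condition need only hold approximately for the privacy guarantee to be useful (Proposition 1).

The contributions are the following.

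- The paper proves a lower bound for all data-independent mechanisms, with arbitrary output spaces and with or without differential privacy.
- It constructs a mechanism from Chebyshev polynomials that meets the bound up to an absolute constant, simultaneously in all four parameters.
- It shows that for $\epsilon\le1$, fixed $k$ and large $d$, every $\epsilon$-private mechanism of variance $O(d/\epsilon^2)$ has leakage $\Omega(\epsilon)$. With such noise, the filter improves the worst-case guarantee by only a constant factor.
- It measures the room for improvement in Hamm's noise. For $k=1$ and $\epsilon\le1$, the noise variance $4d(d+1)/\epsilon^2$ can be replaced by $O(d\log(d/\epsilon)/\epsilon^2)$ with no increase in $\epsilon$ or in leakage.

Sec. 2 reviews earlier work, and Sec. 3 sets up the problem. Sec. 4 solves the simplest cases exactly and then proves the general lower bound. Sec. 5 gives the matching mechanism and compares it with additive noise. Sec. 6 discusses what remains open.

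## 2 Related work

Attributes removed by adversarial training can often be recovered by a new classifier (Elazar and Goldberg, 2018). Belrose et al. (2023) proved that linear predictors are useless under all convex losses exactly when the class means agree. Quirke and Belrose (2025) extended this to polynomial predictors and higher moments. Their characterization is the starting point here. Work on nonlinear erasure, such as Basu Roy Chowdhury et al. (2025) and Akbari et al. (2026), fits a stronger filter to the data. This paper keeps the weak filter and optimizes the noise.

The closest use of noise is by Gitiaux and Rangwala (2021). They add Gaussian noise to a representation so that its dependence on the private variable can be certified from a finite sample against all classifiers. They do not determine the least noise that suffices after moment matching. Privacy over a set of distributions is the subject of Pufferfish privacy (Kifer and Machanavajjhala, 2014) and robust local privacy (Lopuhaä-Zwakenberg and Goseling, 2021). Leakage is a criterion of this type, with the set defined by moments.

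Without a leakage constraint, the optimal variance of a locally private release has order $d/\min\{\epsilon,\epsilon^2\}$ for $\epsilon\le d$ (Duchi et al., 2018; Bhowmick et al., 2018; Duchi and Rogers, 2019). Asi et al. (2022) found the exactly optimal mechanism on the sphere. That rate is the endpoint $\eta=\min\{\epsilon,1\}$ of the tradeoff found here. The averaging over rotations in Lemma 2 follows Asi et al.

Several other tools are borrowed. The duality between moment matching and polynomial approximation underlies bounded indistinguishability (Bogdanov et al., 2016), and Issartel (2026) uses it for functional estimation under local privacy. The extremal problem for nonnegative polynomials in Theorem 3(c) goes back to Chebyshev (Szegő, 1975, Sec. 7.72). De Klerk and Laurent (2019) apply the same quadrature argument on the sphere. Lemmas 4 and 5 build on Radon's partition argument and the de la Vallée Poussin kernel.

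## 3 Leakage of Noisy Filters

This section defines the problem and collects the facts used in the proofs. Logarithms are natural, and $c,C$ denote positive absolute constants whose values may change.

### 3.1 Formulation

Let $d\ge2$ and $k\ge1$. Write $\mathbb B$ and $\mathbb S$ for the unit ball and sphere of $\mathbb R^d$, and $\sigma$ for the uniform distribution on $\mathbb S$. Let $h\in\mathbb B$ be the filter output after bounding.

A *mechanism* $Q$ is a Markov kernel that maps $h$ to a release $T$ in some measurable space. It is $\epsilon$-*private* if $Q(h,B)\le e^\epsilon Q(h',B)$ for all inputs $h,h'$ and all events $B$.

Let $\mathcal P_k$ be the polynomials of degree at most $k$. Two distributions on $\mathbb B$ are $k$-*matched* if they give the same mean to every member of $\mathcal P_k$. The leakage of $Q$ is

$$
\Lambda_k(Q)\triangleq\sup\{\mathrm{TV}(\mu Q,\nu Q):\ \mu,\nu\text{ are }k\text{-matched}\}. \tag{2}
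$$

Put $\bar\epsilon=\min\{\epsilon,1\}$. Every $\epsilon$-private mechanism has $\Lambda_k\le1-e^{-\epsilon}\le\bar\epsilon$, so only $0\le\eta\le\bar\epsilon$ needs to be considered.

The *utility* of $Q$ is

$$
U(Q)\triangleq d\,E\big\|E[h\mid T]\big\|^2,\qquad h\sim\sigma. \tag{3}
$$

The best decoder has squared reconstruction error $1-U/d$, so $U$ counts the dimensions that survive the noise.

The *variance* $V(Q)$ is the infimum of $\sup_hE\|\hat h(T)-h\|^2$ over decoders that are unbiased at every $h\in\mathbb B$. For such a decoder and $h\sim\sigma$, we have $1=E\langle E[h\mid T],\hat h\rangle$. The Cauchy–Schwarz inequality gives

$$
U(Q)\ge\frac d{1+V(Q)}. \tag{4}
$$

It therefore suffices to bound $U$ for all mechanisms and to construct one with small $V$.

For $0<\epsilon\le d$, let $L=\min\{d,1+\log(\bar\epsilon/\eta)\}$, with $L=d$ when $\eta=0$. Define

$$
J\triangleq
\begin{cases}
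\bar\epsilon^{\,2}\min\{1,k^2/L\} & \text{(I) if }\epsilon\le1\text{ or }k=1,\\[3pt]
k^2e^\epsilon/L & \text{(II) if }\epsilon>1,\ k\ge2,\ k^2e^\epsilon\le L,\\[3pt]
\min\left\{k,\ \dfrac{\epsilon}{\log(e+L\epsilon/k^2)}\right\} & \text{(III) otherwise.}
\end{cases}\tag{5}
$$

The main result is that, among $\epsilon$-private mechanisms with $\Lambda_k\le\eta$, the best values of both $U$ and $d/(1+V)$ have order $J+\eta\epsilon$.

Two properties of $J$ will be used. In regime III we have $J\ge1/2$, because $\log(e+\epsilon e^\epsilon)\le2\epsilon$. Also, $LJ$ is nondecreasing in $L$. This is clear within each regime, and at $L=k^2e^\epsilon$ the value of $J$ passes from at most $1$ to exactly $1$.

### 3.2 Notes on the leakage

A learned filter matches moments only approximately. Leakage controls this case too.

**Proposition 1.** *Let $y$ be uniform on $\{-1,1\}$ and jointly distributed with $h$. Define $\delta\ge0$ by $\min_{f\in\mathcal P_k}E(y-f(h))^2=1-\delta^2$. If $\Lambda_k(Q)\le\eta$, every classifier predicts $y$ from $T$ with accuracy at most*

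$$
\tfrac12+\tfrac12\big(\eta+(1+\eta)\delta\big).
$$

**Proof.** For a bounded function $F$ on $\mathbb B$ or on $\mathbb S$,

$$
\min_{f\in\mathcal P_k}\|F-f\|_\infty=\sup_\phi\int F\,d\phi, \tag{6}
$$

where $\phi$ ranges over finitely supported signed measures of norm one that annihilate $\mathcal P_k$. On finite sets this is linear programming duality. It extends by compactness because $\mathcal P_k$ has finite dimension.

Each such $\phi$ equals $(\mu-\nu)/2$ for a $k$-matched pair. Hence, for a classifier $\hat y(T)$, the function $F(h)=E[\hat y\mid h]$ is uniformly within $\eta$ of some $f\in\mathcal P_k$. The projection of $y$ onto $\mathcal P_k$ has $L^2$ norm $\delta$, so $E[y\hat y]\le\eta+E[yf(h)]\le\eta+(1+\eta)\delta$. ∎

Thus the least-squares privacy risk, which is available in training, yields a guarantee against all classifiers.

Conversely, every pair in (2) arises from an optimal minimax filter. Let $h$ have law $\mu$ or $\nu$ according to $y$, let the raw data be $(h,y)$, and let the target task be to reconstruct $h$. The linear filter that deletes $y$ has zero utility risk and the largest possible least-squares risk against $\mathcal P_k$. After the noise, the Bayes accuracy for $y$ is $\frac12+\frac12\mathrm{TV}(\mu Q,\nu Q)$.

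### 3.3 Zonal mechanisms

Let $s=\sqrt d\,t_1$ with $t\sim\sigma$. Its density is proportional to $(1-s^2/d)^{(d-3)/2}$ and is at most $1$ when $d\ge3$. It is symmetric, with $Es^2=1$ and $Es^{2i}\le(2i-1)!!\le i^i$. Consequently $Ee^{\lambda s}\le e^{\lambda^2/2}$. Since $e^{\lambda s}\le e^{rs-(r-\lambda)r}$ when $s\ge r\ge\lambda$,

$$
E[e^{\lambda s};\,s\ge r]\le e^{\lambda r-r^2/2}\qquad(0\le\lambda\le r). \tag{7}
$$

The proofs also use Bernstein's growth bound. If $q(s)=\sum_iq_is^i$ has degree at most $D$ and $|q|\le M$ on $[-r,r]$, then

$$
|q(z)|\le Me^{D|z|/r}\quad(z\in\mathbb C),\qquad |q_i|\le M\left(\frac{eD}{ri}\right)^i\quad(i\ge1). \tag{8}
$$

To see this, write $z=r(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$. The maximum principle gives $|q(z)|\le M|\zeta|^D$, and $|z|/r\ge\sinh\log|\zeta|\ge\log|\zeta|$. Cauchy's estimate at radius $ri/D$ gives the second bound.

A *profile* is a continuous $p\ge0$ on $[-\sqrt d,\sqrt d]$ with $Ep(s)=1$. The *zonal mechanism* $Q_p$ maps $h\in\mathbb S$ to $t\in\mathbb S$ with density $p(\sqrt d\langle h,t\rangle)$ relative to $\sigma$. It is $\epsilon$-private exactly when $\max p\le e^\epsilon\min p$. Its *gain* is $\gamma(p)=E[sp(s)]$. By symmetry, $E[t\mid h]=\gamma h/\sqrt d$ and $U(Q_p)=\gamma^2$.

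An input in the interior of $\mathbb B$ is first replaced by a point of $\mathbb S$ drawn from the Poisson kernel at $h$. The Poisson integral of a polynomial of degree at most $k$ is again such a polynomial (Axler et al., 2001, Theorem 5.1). This step therefore preserves the mean, the privacy level and the leakage.

If $P$ is a univariate polynomial of degree at most $j$, then

$$
\Lambda_j(Q_p)\le E|p(s)-P(s)|. \tag{9}
$$

Indeed, for a $j$-matched pair on $\mathbb S$, the output densities differ by $\int(p-P)(\sqrt d\langle h,t\rangle)\,(\mu-\nu)(dh)$. This function has $L^1(\sigma)$ norm at most $2E|p-P|$.

## 4 Lower Bound

This section first reduces the problem to zonal mechanisms. It then treats zero leakage, where closed forms are available, and ends with the general bound in Theorem 9. The value $\epsilon=\infty$ means that differential privacy is not required.

### 4.1 Reduction to one dimension

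For fixed $d,k,\epsilon$, let $\Gamma(\eta)$ be the supremum of $\gamma(p)$ over $\epsilon$-private zonal mechanisms with $\Lambda_k\le\eta$.

**Lemma 2.** *Every $\epsilon$-private mechanism with $\Lambda_k(Q)\le\eta$ satisfies*

$$
U(Q)\le\int_0^1\Gamma(\eta/\lambda)^2\,d\lambda.
$$

**Proof.** Let $m(T)=E[h\mid T]$ for $h\sim\sigma$, and put $R=\sqrt d\|m(T)\|$. Suppose the event $A=\{R>\tau\}$ has probability at least $\lambda>0$, where $\tau\ge0$.

Define a new mechanism on $\mathbb S$. Given $h$, draw a Haar orthogonal matrix $O$ and run $Q$ on $Oh$. Condition on $A$, and output $t=O^{\mathsf T}m(T)/\|m(T)\|$.

The probability of $A$ does not depend on $h$, because $Oh$ is uniform. Rotations preserve matched pairs. The new mechanism is therefore $\epsilon$-private and has leakage at most $\eta/\lambda$. It commutes with orthogonal maps, and $\sqrt d\,E\langle h,t\rangle=E[R\mid A]>\tau$.

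Follow it by the zonal mechanism whose profile is proportional to $e^{\kappa s}$. The composition has a continuous invariant density, so it is zonal. Privacy and leakage do not worsen, and $E\langle h,t\rangle$ is multiplied by a factor that tends to $1$ as $\kappa\to\infty$. Hence $\tau<\Gamma(\eta/\lambda)$.

It follows that $\Pr(R>\Gamma(\eta/\lambda))<\lambda$ for every $\lambda\in(0,1]$. Integrating the squared quantiles of $R$ bounds $U=ER^2$ as claimed. ∎

### 4.2 Simple case: zero leakage

**Theorem 3.** *Let $U^*$ be the largest utility of an $\epsilon$-private mechanism with $\Lambda_k=0$, and let $M=e^\epsilon$.*

*(a) If $k=1$, then $U^*=\tanh^2(\epsilon/2)/d$.*

*(b) If $k=2$ and $\epsilon<\infty$, then*

$$
U^*=\left(\frac{M-1}{\sqrt d+\sqrt{M(d+M-1)}}\right)^2.
$$

*(c) If $\epsilon=\infty$ and $k=2j+\iota$ with $\iota\in\{0,1\}$, then $U^*=d\zeta^2$. Here $\zeta$ is the largest zero of the Jacobi polynomial $P_{j+1}^{(\alpha,\alpha+\iota)}$ with $\alpha=(d-3)/2$.*

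**Proof.** Lemma 2 gives $U^*=\Gamma(0)^2$. If $Q_p$ has zero leakage, matched pairs give equal continuous output densities. By (6), $h\mapsto p(\sqrt d\langle h,t\rangle)$ then agrees on $\mathbb S$ with a member of $\mathcal P_k$. Restricting to a great circle through $t$ shows that $p$ is a polynomial of degree at most $k$. The converse is (9).

Put $x=s/\sqrt d$. Then $U^*=d\rho^2$, where $\rho$ is the maximum of $E[xf(x)]/Ef(x)$ over nonzero polynomials of degree at most $k$ that are nonnegative and obey the privacy constraint on $[-1,1]$.

(a) Up to scale, $f=1+bx$ with $|b|\le\tanh(\epsilon/2)$. The ratio is $b/d$.

(b) Let $x_0=\sqrt{(d+M-1)/(dM)}\le1$, $\lambda=1/(d(1+Mx_0))$ and $\rho_0=\lambda(M-1)$. Checking $f=1,x,x^2$ shows that every quadratic satisfies

$$
E[(x-\rho_0)f(x)]=\lambda\big(f(1)-Mf(-x_0)\big).
$$

Privacy makes the right side nonpositive. It vanishes for $f=1+(M-1)(x+x_0)^2/(1+x_0)^2$, whose range is $[1,M]$. Hence $\rho=\rho_0$.

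(c) Let $P$ be the stated Jacobi polynomial. Use Gauss quadrature for the law of $x$ if $\iota=0$, and Gauss–Radau quadrature with the extra node $-1$ if $\iota=1$. The remaining nodes are the zeros of $P$, the weights are positive, and the rule is exact to degree $k+1$. Thus $E[(x-\zeta)f]\le0$, with equality for $f=(1+x)^\iota(P(x)/(x-\zeta))^2$. ∎

Case (a) is elementary and serves as a baseline. With a linear adversary, $U^*\le1/d$ for every privacy budget. With a quadratic adversary, $U^*$ is about $e^\epsilon/d$ when $1\ll e^\epsilon\ll d$, and it tends to $1$ as $\epsilon\to\infty$.

### 4.3 Two attacks

When $\eta>0$, the profile need not be a polynomial. Two families of matched pairs will constrain it. The first is supported on a spherical code and limits the tail of $p$. The second is supported on a circle and forces $p$ to be nearly polynomial around the origin.

Fix an $\epsilon$-private $Q_p$, and let $S=\sqrt d\langle h,t\rangle$ for an input $h\in\mathbb S$. Then $\gamma=ES$. Since $p\le e^\epsilon$, (7) gives $\Pr(S\ge\tau)\le e^{-\tau^2/4}$ for $\tau\ge2\sqrt\epsilon$. For $\epsilon\le1$ we also have $|p-1|\le2\epsilon$. Hence privacy alone gives

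$$
\gamma\le4\sqrt{\epsilon\bar\epsilon}. \tag{10}
$$

**Lemma 4.** *Let $\epsilon_d=\min\{\epsilon,d\}$. If $j\ge1$ and $\Lambda_j(Q_p)\le\delta$, then for all $\tau>0$,*

$$
\Pr(S\ge\tau)\le\delta\,\mathbf 1[\tau\le2\sqrt{\epsilon_d}]+2e^{5j-\tau^2/64}. \tag{11}
$$

*In particular,*

$$
\gamma\le2\delta\sqrt{\epsilon_d}+C\sqrt j. \tag{12}
$$

**Proof.** For $\tau>2\sqrt{\epsilon_d}$, use the preceding tail bound or $S\le\sqrt d$. If $d\le40j$, the right side of (11) exceeds $1$ for every $\tau\le\sqrt d$. So assume $\tau\le2\sqrt{\epsilon_d}$ and $d>40j$.

Take a maximal set of unit vectors in $\mathbb R^{40j}$ with pairwise inner products at most $1/2$. The caps $\{x:\langle x,v\rangle>1/2\}$ around them cover the sphere, and each has measure at most $e^{-5j}$ by (7). We can therefore keep

$$
N=\binom{41j}{j}+1\le(41e)^j+1\le e^{5j}
$$

of these vectors. Map each to $(v,1,0,\dots,0)/\sqrt2\in\mathbb S$. The resulting points $x_1,\dots,x_N$ have pairwise inner products in $[0,3/4]$.

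The restriction of $\mathcal P_j$ to these points has dimension at most $N-1$, so a nonzero signed measure on them annihilates $\mathcal P_j$. Its normalized positive and negative parts form a $j$-matched pair $\mu,\nu$ with disjoint supports.

Put $Y_i=\sqrt d\langle t,x_i\rangle$. Let $B$ be the event that some $x_i$ in the support of $\mu$ satisfies $Y_i=\max_lY_l\ge\tau$. On input $x_l$,

$$
\sqrt d\,t=Sx_l+\sqrt{d-S^2}\,w,
$$

where $w$ is a uniform unit vector orthogonal to $x_l$. By (7) in dimension $d-1$, all $i$ satisfy $\sqrt d\langle w,x_i\rangle<\tau/4$, except with probability at most $Ne^{-\tau^2/64}$. Outside this exception,

$$
Y_l=S,\qquad Y_i<\tfrac34\max\{S,0\}+\tfrac14\tau\le\max\{S,\tau\}\quad(i\ne l).
$$

Then $B$ occurs if $x_l$ is in the support of $\mu$ and $S\ge\tau$, and it fails if $x_l$ is in the support of $\nu$. Therefore $\delta\ge\Pr(S\ge\tau)-2Ne^{-\tau^2/64}$, which proves (11). Integrating over $\tau$, with probabilities capped at $1$, gives (12). ∎

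From now on, suppose $\Lambda_k(Q_p)\le\eta$. Let $L_0$ be a sufficiently large absolute constant, and set

$$
r=\sqrt L/2,\qquad\omega=2k/r=4k/\sqrt L.
$$

**Lemma 5.** *If $L\ge L_0$, there is a polynomial $q$ of degree at most $2k-1$ such that*

$$
\max_{[-r,r]}|q-1|\le3\|p-1\|_\infty,\qquad\int_{-r}^r|p-q|\,ds\le\bar\epsilon e^{-L/2}.
$$

**Proof.** Let $F_n$ be the Fejér kernel with Fourier coefficients $(1-|i|/n)_+$, and let $v=2F_{2k}-F_k$. This kernel is even, has degree $2k-1$, and has coefficient $1$ at every frequency $|i|\le k$. Its norm in $L^1(d\theta/2\pi)$ is at most $3$.

Place the signed measure $\delta_0-v(\theta)\,d\theta/2\pi$ on the circle $(\cos\theta,\sin\theta,0,\dots,0)$. It annihilates $\mathcal P_k$, so it equals $b(\mu-\nu)$ for a $k$-matched pair and some $b\le2$.

For $t\sim\sigma$, write $\sqrt d(t_1,t_2)=\varrho(\cos\alpha,\sin\alpha)$. The angle $\alpha$ is uniform and independent of $\varrho$, and $\Pr(\varrho\ge x)=(1-x^2/d)^{(d-2)/2}$. With $f_\varrho(\alpha)=p(\varrho\cos\alpha)$, the leakage bound gives

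$$
E\,\Delta(\varrho)\le4\eta,\qquad\Delta(\varrho)\triangleq\frac1{2\pi}\int_0^{2\pi}|f_\varrho-v*f_\varrho|\,d\alpha.
$$

Let $z=\Pr(\varrho\ge r)$. Since $r^2/d\le1/4$ and $L\ge L_0$, we have $e^{-L/6}\le z\le1/2$. Bernoulli's inequality gives $\Pr(\varrho>2r)\le z^4$. Thus $\varrho\in[r,2r]$ with probability at least $e^{-L/6}/2$, and some $\varrho$ in this interval has $\Delta(\varrho)\le8\eta e^{L/6}$.

For this $\varrho$, the even trigonometric polynomial $v*f_\varrho$ equals $q(\varrho\cos\alpha)$ with $\deg q\le2k-1$. The first claim follows from $\|v\|_1\le3$. Since $\eta\le\bar\epsilon e^{1-L}$,

$$
\int_{-r}^r|p-q|\,ds\le\pi\varrho\,\Delta(\varrho)\le8\pi\sqrt L\,\bar\epsilon e^{1-5L/6}\le\bar\epsilon e^{-L/2}.\qquad∎
$$

Differential privacy bounds the size of $q$, which makes its Taylor coefficients decay. The degree can then be lowered. Write $q^{[j]}=\sum_{i\le j}q_is^i$.

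**Lemma 6.** *Suppose $\epsilon>1$ and $L\ge\max\{L_0,64k,64\epsilon\}$. If $j\ge1$ and $\vartheta\triangleq e\omega/\sqrt{j+1}\le1/2$, then*

$$
E\big[(1+|s|)\,|p-q^{[j]}|\big]\le e^{-L/32}+12e^\epsilon\vartheta^{j+1}.
$$

**Proof.** We have $|q|\le3e^\epsilon$ on $[-r,r]$. By (8),

$$
|p(s)-q(s)|\le6e^\epsilon e^{\omega|s|},\qquad|q_i|\le3e^\epsilon(e\omega/i)^i. \tag{13}
$$

The assumptions give $\omega+1\le r/4$. Use Lemma 5 on $[-r,r]$, and use (7) with $1+|s|\le e^{|s|}$ outside it. This gives

$$
E[(1+|s|)|p-q|]\le(1+r)e^{-L/2}+12e^{\epsilon-L/16}\le e^{-L/32}.
$$

By Cauchy–Schwarz, $E[(1+|s|)|s|^i]\le2i^{i/2}$. The terms of $q$ above degree $j$ therefore contribute at most $6e^\epsilon\sum_{i>j}(e\omega/\sqrt i)^i\le12e^\epsilon\vartheta^{j+1}$. ∎

Finally, a nonnegative function that is nearly affine on a long interval must have a small slope.

**Lemma 7.** *Let $q$ be as in Lemma 5. If $2\le b\le r$ and $|q-q^{[1]}|\le C_1$ on $[-b,b]$, then $q_1\le C(1+C_1)/b$.*

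**Proof.** By symmetry, $q_0\Pr(|s|\le b)\le Ep+1+C_1$. Since $\Pr(|s|\le b)\ge3/4$, we get $q_0\le\frac43(2+C_1)$. The claim now follows from

$$
0\le\int_{-b}^0p\,ds\le b(q_0+C_1)-q_1b^2/2+1.\qquad∎
$$

### 4.4 General problem

**Lemma 8.** *For $0<\epsilon\le d$ and $0\le\eta\le\bar\epsilon$, we have $\Gamma(\eta)\le C(\sqrt J+\eta\sqrt\epsilon)$. The bound for $\epsilon=d$ also holds without differential privacy.*

**Proof.** Fix an admissible profile $p$.

*Regime I with $\epsilon\le1$.* If $L<L_0$ or $k^2\ge L$, use (10). Otherwise, Lemma 5 gives $|q-1|\le6\epsilon$ on $[-r,r]$. On this interval $|q(s)-q_0|\le C\epsilon\omega|s|$: sum the coefficient bounds (8) when $\omega|s|\le1$, and use $|q-q_0|\le12\epsilon$ otherwise. Splitting $\gamma=E[s(p-1)]$ at $|s|=r$ gives

$$
\gamma\le2\epsilon/r+r\epsilon e^{-L/2}+C\epsilon\omega\le C\epsilon k/\sqrt L.
$$

*Regime I with $k=1$ and $\epsilon>1$.* If $L<L_0$, use (12). Otherwise $q$ is affine, so Lemma 7 gives $q_1\le C/r$. By (11), $E[S;S>r]\le2\eta\sqrt{\epsilon_d}+C/r$. The region $s<-r$ contributes nonpositively, so

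$$
\gamma\le\max\{q_1,0\}+re^{-L/2}+E[S;S>r]\le C/\sqrt L+2\eta\sqrt{\epsilon_d}.
$$

*Regime III.* Put $X=L\epsilon/k^2$ and $H=\epsilon/\log(e+X)$. We prove, for all $k\ge2$ and $1<\epsilon\le d$, that

$$
\gamma\le C\left(\sqrt{1+\min\{k,H\}}+\eta\sqrt\epsilon\right). \tag{14}
$$

This suffices in regime III, where $J=\min\{k,H\}\ge1/2$.

If $k\le H$, use (12). If $X\le X_0$ for a large absolute constant $X_0$, use (10). In the remaining case,

$$
L/k\ge X/\log(e+X),\qquad L/\epsilon\ge X/\log^2(e+X),
$$

so $L\ge\max\{L_0,64k,64\epsilon\}$. Take $j=\lceil8\epsilon/\log X\rceil$ in Lemma 6. Then

$$
\vartheta^2\le2e^2(\log X)/X\le X^{-1/2},\qquad\vartheta^{j+1}\le e^{-2\epsilon}.
$$

Lemma 6 and (9) give $\Lambda_j(Q_p)\le13e^{-\epsilon}$. The mechanism thus has small leakage at degree $j$, which may be far below $k$. Applying (12) at that degree gives

$$
\gamma\le26\sqrt\epsilon\,e^{-\epsilon}+C\sqrt j\le C\sqrt{1+H}.
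$$

*Regime II.* Here $H\le1$, so (14) suffices if $J\ge c_0$ for a small absolute constant $c_0$. If $J<c_0$, then $L>k^2e^\epsilon/c_0$, and Lemma 6 applies with $j=1$. Since $e^\epsilon\vartheta^2=8e^2J$ and $e^{-L/32}\le CJ$, it gives $\gamma\le q_1+CJ$.

Put $b=1/(4\sqrt J)$. Then $\omega b=e^{-\epsilon/2}$ and $2\le b\le r$. On $[-b,b]$, (13) gives

$$
|q-q^{[1]}|\le3e^\epsilon\sum_{i\ge2}(e/i)^ie^{-i\epsilon/2}\le C.
$$

Lemma 7 yields $q_1\le C\sqrt J$, and hence $\gamma\le C\sqrt J$.

*Without differential privacy.* The argument for $k=1$ applies unchanged, with $\epsilon_d=d$. For $k\ge2$, the value of (5) at $\epsilon=d$ satisfies

$$
J\ge\min\{k,\ d/\log(e+d^2/k^2)\}\ge c\min\{k,d\}.
$$

Now use (12) and $\gamma\le\sqrt d$. ∎

Combining Lemmas 2 and 8 gives the lower bound for arbitrary mechanisms.

**Theorem 9.** *Let $d\ge2$, $k\ge1$, $0<\epsilon\le d$ and $0\le\eta\le\bar\epsilon$. Every $\epsilon$-private mechanism with $\Lambda_k(Q)\le\eta$ satisfies*

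$$
\frac d{1+V(Q)}\le U(Q)\le C(J+\eta\epsilon).
$$

*The bound for $\epsilon=d$ also holds for mechanisms with no differential privacy.*

**Proof.** Let $\eta_\lambda=\min\{\bar\epsilon,\eta/\lambda\}$, with corresponding values $L_\lambda$ and $J_\lambda$. Then $\Gamma(\eta/\lambda)=\Gamma(\eta_\lambda)$ and

$$
L_\lambda\le L\le(1+\log(1/\lambda))L_\lambda.
$$

Since $LJ$ is nondecreasing in $L$, we have $J_\lambda\le(1+\log(1/\lambda))J$. Lemmas 2 and 8 give

$$
U(Q)\le C\int_0^1\Big[(1+\log(1/\lambda))J+\epsilon\min\{1,\eta/\lambda\}^2\Big]d\lambda\le2C(J+\eta\epsilon).
$$

The other inequality is (4). ∎

## 5 Optimal Noise

This section shows that Theorem 9 is tight and then applies the result to the noisy minimax filter.

### 5.1 Chebyshev mechanism

Move the input to $\mathbb S$ as in Sec. 3.3, and pad it with zeros to dimension $n=64d$. In this subsection, $s$ and the zonal mechanisms refer to dimension $n$.

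The mechanism has three parameters: a positive odd integer $m$, an amplitude $\beta>0$, and a positive integer $\ell\le d$. Either $\ell$ is even, or $\ell=1$ and $\beta\le1$. Put $K=\max\{L,\ell\}$, redefine $r=8\sqrt K$, and let $[s]$ denote $s$ clipped to $[-r,r]$. For all real $s$, set

$$
G(s)=\Big(1+\beta\sin\big(m\arcsin([s]/2r)\big)\Big)^\ell,\qquad p(s)=\frac{1+G(s)}{1+EG}. \tag{15}
$$

For odd $m$, $\sin(m\arcsin x)$ is a Chebyshev polynomial up to sign. Thus $p$ agrees on $[-r,r]$ with a polynomial of degree $\ell m$.

**Lemma 10.** *Let $a=\ell m\beta/(16\sqrt K)$. Suppose that*

$$
\ell m\le k,\qquad m\le\sqrt{K/\ell},\qquad a\le\sqrt\ell/8,\qquad\max_{\mathbb R}p\le e^\epsilon\min_{\mathbb R}p.
$$

*Then the mechanism is $\epsilon$-private and has $\Lambda_k\le\eta$. It has an unbiased decoder with $\|\hat h\|^2\le Cd/a^2$.*

**Proof.** Privacy is the last assumption.

*Gain.* Let $W(s)=(2r/m)\sin(m\arcsin([s]/2r))$, so that $G=(1+aW/\ell)^\ell$. The function $W$ is odd, with $|W|\le\min\{|s|,r\}$ and $|W'|\le2$ almost everywhere. Hence

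$$
0\le G\le e^{a\min\{|s|,r\}},\qquad|G'|\le2ae^{a|s|}.
$$

By convexity $G\ge1+aW$, so $Z\triangleq EG\ge1$.

Put $s_0=4\sqrt\ell$, which is less than $r$. For $|s|\le s_0$ we have $m|\arcsin(s/2r)|\le\pi/3$, so $W'\ge1/2$. We also have $|aW/\ell|\le1/2$ and $s^2/n\le1/4$ there. Thus $(1-s^2/n)G'\ge aG/4$ on this interval. By (7),

$$
E[e^{a|s|};|s|>s_0]\le2e^{-7.5\ell}<0.002.
$$

Integration by parts against the density of $s$ gives

$$
\frac{n-1}nE[sG]=E[(1-s^2/n)G']\ge\frac a4(Z-0.002)-0.004a\ge\frac{aZ}5.
$$

Therefore $\gamma=E[sG]/(1+Z)\ge a/10$. The first $d$ coordinates of $\sqrt n\,t/\gamma$ form the required decoder.

*Leakage.* Let $P$ be the polynomial that agrees with $p$ on $[-r,r]$. Its degree is $D=\ell m\le\min\{k,K\}$. If $L=d$, then $r\ge\sqrt n$, so (9) gives zero leakage.

Otherwise $\eta=\bar\epsilon e^{1-L}$. We have $\|p-1\|_\infty\le\bar\epsilon e^K$: for $\epsilon\ge1$ this follows from $ar\le K$, and for $\epsilon<1$ from privacy. Apply (8) to $P-1$, and then use (9) and (7):

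$$
\Lambda_k\le2\bar\epsilon e^K\,E[e^{D|s|/r};|s|>r]\le4\bar\epsilon e^{K+D-32K}\le\eta.\qquad∎
$$

**Theorem 11.** *For all parameters in Theorem 9, there is an $\epsilon$-private mechanism with $\Lambda_k(Q)\le\eta$ such that*

$$
U(Q)\ge\frac d{1+V(Q)}\ge c(J+\eta\epsilon).
$$

**Proof.** Since $J+\eta\epsilon\le2d$, it suffices to obtain $V\le Cd/J$ and, separately, $V\le Cd/(\eta\epsilon)$ when $\eta>0$. For the first bound, we choose parameters in Lemma 10 with $a^2\ge cJ$.

For $x\ge1$, write $\mathrm{odd}(x)$ for the largest odd integer at most $x$. It is at least $x/3$. In every case $\max p/\min p\le1+(1+\beta)^\ell$.

*Regime I.* Take $\ell=1$, $m=\mathrm{odd}(\min\{k,\sqrt L\})$ and $\beta=\bar\epsilon/2$. Then $\sqrt J/96\le a\le1/32$, and $\max p/\min p\le(2+\beta)/(2-\beta)\le e^{\bar\epsilon}$.

*Regime II.* Take $\ell=2$, $m=\mathrm{odd}(k/2)$ and $\beta=e^{\epsilon/2}/8$. Then $K=L$, $m\le\sqrt L/2$ and $\sqrt J/384\le a\le1/128$. Also $1+(1+\beta)^2\le e^\epsilon$. This choice remains valid at $\epsilon=1$.

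*Regime III with $J<6$.* It suffices to obtain $a\ge c$. If $L<4e$, the parameters of regime I do so. Otherwise put

$$
k'=\min\{k,\lfloor\sqrt{L/e}\rfloor\}\ge2,\qquad\epsilon'=\min\{\epsilon,\log(L/k'^2)\}\ge1.
$$

Then $L/4\le k'^2e^{\epsilon'}\le L$. Use the parameters of regime II for $(k',\epsilon')$, noting that $\Lambda_k\le\Lambda_{k'}$.

*Regime III with $J\ge6$.* Take

$$
\ell=2\lfloor J/6\rfloor,\qquad m=\mathrm{odd}\big(\min\{k/\ell,\sqrt{K/\ell}\}\big),\qquad\beta=\frac{2\sqrt K}{m\sqrt\ell}.
$$

Then $J/6\le\ell\le J/3$ and $a=\sqrt\ell/8$. Let $X=L\epsilon/k^2$. Since $\ell\le\min\{k,\epsilon\}$,

$$
\beta\le6\max\{\sqrt{K\ell}/k,1\}\le6\sqrt{\max\{X,1\}}.
$$

Hence $1+\beta\le(e+X)^{5/2}$, and $1+(1+\beta)^\ell\le(e+X)^{3\ell}\le e^\epsilon$.

*The term $\eta\epsilon$.* The construction above with $k=d$ gives an $\epsilon$-private mechanism whose decoder satisfies $\|\hat h\|^2\le Cd/(\epsilon\bar\epsilon)$. Run it with probability $\eta/\bar\epsilon$, and otherwise release a blank symbol. The leakage is at most $(\eta/\bar\epsilon)\bar\epsilon=\eta$. Decode the blank as zero and multiply the other estimates by $\bar\epsilon/\eta$. This decoder is unbiased, with second moment at most $Cd/(\eta\epsilon)$. ∎

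### 5.2 Additive vs non-additive noise

The tradeoff is simplest under strong differential privacy.

**Corollary 12.** *Let $0<\epsilon\le1$ and $0\le\eta\le\epsilon$. The infimum of the variance over $\epsilon$-private mechanisms with $\Lambda_k\le\eta$ is given by (1). In particular, if an $\epsilon$-private mechanism has $V\le Bd/\epsilon^2$ and $d>CBk^2$, then*

$$
\Lambda_k\ge\epsilon\,e^{-CBk^2}.
$$

**Proof.** Here $\eta\epsilon\le\epsilon^2e^{1-L}\le J$, so Theorems 9 and 11 give (1) for $1+V$. For $h\in\mathbb S$, the likelihood ratio between the inputs $-h$ and $h$ is within $2$ of $1$. The means of $\langle\hat h,h\rangle$ under these inputs differ by $2$. Cauchy–Schwarz gives $V\ge1$, so $V$ and $1+V$ have the same order.

For the last claim, take $\eta=\Lambda_k$. Then (1) forces $L\le CBk^2<d$. ∎

For fixed $k$ and large $d$, the variance-optimal mechanisms of Sec. 2 therefore have leakage $\Theta(\epsilon)$. Multiplying their variance by a factor of order $\log(e\epsilon/\eta)$ is enough to reach leakage $\eta$ with the mechanism (15). Additive noise reduces leakage much more slowly.

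**Proposition 13.** *Let $T=h+\xi$, where $\xi$ is independent of $h$ and $0<E\|\xi\|^2<\infty$. With $\lambda=\min\{1,\sqrt{d/E\|\xi\|^2}\}$,*

$$
\Lambda_k\ge\tfrac12\sin^{k+1}\!\big(\lambda/(k+1)\big).
$$

*In particular, $\Lambda_1\ge\lambda^2/9$.*

**Proof.** Some coordinate, say the first, has $E\xi_1^2\le E\|\xi\|^2/d$. Hence $|Ee^{\mathrm i\lambda\xi_1}|\ge1/2$.

Let $h_1$ be the average of $k+1$ independent uniform signs, and set the other coordinates to zero. Conditioning on the product of the signs gives a $k$-matched pair. The two characteristic functions of $h_1$ differ at $\lambda$ by $2\sin^{k+1}(\lambda/(k+1))$ in absolute value. The noise reduces this difference by at most half, and the remaining difference is at most $2\Lambda_k$. ∎

For $k=1$ and $0<\eta<1/9$, additive noise thus needs $E\|\xi\|^2\ge d/(9\eta)$. The mechanism (15) needs variance only $O(d\log(1/\eta))$ and is also $1$-private.

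Hamm's noise for the unit ball has density proportional to $e^{-\epsilon\|\xi\|/2}$, so $E\|\xi\|^2=4d(d+1)/\epsilon^2$. For $\epsilon\le1$, Proposition 13 gives it leakage $\Lambda_1\ge\epsilon^2/(36(d+1))$. Corollary 12 achieves this value of $\eta$, at the same $\epsilon$, with variance $O(d\log(d/\epsilon)/\epsilon^2)$. Alternatively, variance of Hamm's order $d^2/\epsilon^2$ is necessary and sufficient for $\Lambda_1=0$.

## 6 Conclusion

This paper determines, up to absolute constants, how much data-independent noise is needed to extend a bounded filter's protection from polynomial adversaries to all adversaries. The number of dimensions that survive has order $J+\eta\epsilon$. For $\epsilon\le1$ and large dimension, training against degree $k$ lowers the leakage by a factor $e^{-\Theta(k^2)}$ at a constant-factor cost in variance. For $k\ge2$, no privacy budget allows more than $O(k+\eta d)$ dimensions to survive.

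The results concern a single release and the worst data distribution. Noise fitted to a particular distribution or target task may do better. The constants have not been optimized, and the mechanism has not been tested on data. When $U$ is close to $d$, the general theorems do not determine the small residual error $d-U$. That regime remains open, as does the corresponding tradeoff for neural network adversaries of bounded norm.
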